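# THE LIMIT OF A MATRIX SPLITTING ALGORITHM FOR THE SYMMETRIC MONOTONE LINEAR COMPLEMENTARITY PROBLEM IS EXACTLY COMPUTABLE FOR SYMMETRIC REGULAR SPLITTINGS BUT NOT FOR SOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable symmetric monotone linear complementarity problem, the iterates of every regular matrix splitting converge, and rational data give a rational limit. We show that for a **symmetric** regular splitting the active sets of the iterates eventually have period one or two. Neither strict complementarity nor uniqueness of the solution is assumed. For rational data, the limit and the whole sequence of active sets can then be computed exactly. Both conclusions fail for projected successive overrelaxation (SOR). For each rational relaxation factor $\omega\in(0,2)$ there is one fixed problem for which it is **undecidable**, given the starting point, whether a specified component of the limit is zero. For rational $\omega\in[1,2)$, eventual periodicity of the active sets is undecidable even for a fixed positive definite matrix arbitrarily close to the identity. For the block Gauss–Seidel method, the limit is exactly computable with two blocks but not with three.

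**Key words.** Matrix splitting, linear complementarity, active set identification, degeneracy, undecidability

**Abbreviated title.** Exact limits of splitting algorithms

## 1. Introduction.

Let $M$ be an $n\times n$ symmetric positive semidefinite (spsd) matrix and let $q\in R^n$. Our subject is the linear complementarity problem (LCP)

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0 \tag{1.1}$$

whose solutions are the minimizers of $f(x):=\frac12xMx+qx$ over $x\ge0$. We assume throughout that a solution exists. A **regular splitting**

$$M=B+C,\qquad B-C\ \text{positive definite} \tag{1.2}$$

generates from any $x^0\ge0$ the iterates

$$r^{i+1}:=Bx^{i+1}+Cx^i+q\ge0,\quad x^{i+1}\ge0,\quad x^{i+1}r^{i+1}=0,\qquad i=0,1,\ldots \tag{1.3}$$

They are uniquely defined because $2B=M+(B-C)$ is positive definite.

Luo and Tseng [10] proved that under these assumptions $\{x^i\}$ converges to a solution $x^\infty$. Mangasarian [12] found a shorter proof for symmetric $B$ that also allows errors in (1.3), and asked whether the symmetry is really needed. Convergence for nonsymmetric $B$ with suitably controlled errors followed in [11]; see also [9]. These results suggest that symmetry of $B$ only simplifies the proof.

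We show that symmetry is decisive for the next two questions about the iterates: which solution do they reach, and do their active sets settle down? Our results are the following.

1. If $B$ is symmetric, the even iterates and the odd iterates are each eventually **equal** to a finite sum of geometric sequences. The active sets eventually have period one or two, and are eventually constant if $B-M$ is positive semidefinite (Theorem 2.4). For rational data, an algorithm finds this representation and hence $x^\infty$ (Theorem 2.5). The same holds for the two-block Gauss–Seidel method.

2. For each rational $\omega\in(0,2)$, projected SOR on a suitable problem (1.1) reproduces exactly, up to scaling, any recursion $z\mapsto(Wz)_+$ with a rational and not necessarily symmetric $W$ (Theorem 3.3). Consequently there are fixed problems on which its active sets are undecidable (Theorem 3.5) and on which its rational limit cannot be computed exactly (Theorem 3.6).

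The classical identification theorems [2,3], and the description of the final linear phase of iterative soft thresholding in [15], assume nondegeneracy. Without that assumption, Fadili, Malick and Peyré [6] confine the late active sets between two fixed sets, which leaves room for them to change forever. Period two is familiar from the theorem of Goles and Olivos [7] on finite-state symmetric threshold networks. Here the state converges, and the issue is the sign pattern of quantities that tend to zero at different rates.

On the negative side, Siegelmann and Sontag [13] showed that nonsymmetric piecewise linear recursions simulate Turing machines; see [1] for resulting undecidability theorems. Online gradient descent, whose objective changes at each step, can encode polynomial-space computations [4]. The closest work we know is that of Šíma, Orponen and Antti-Poika [14], who proved that symmetric analog networks are universal when driven by an **external** clock. We borrow their idea of using a clock to give symmetric connections a direction. In our construction the iteration generates its own clock, while it converges linearly to a minimizer of a fixed convex quadratic.

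Our notation follows [12]. Scalar products are written $xy$, the transpose of $A$ is $A'$, and $e$ is a vector of ones. The vector $x_+$ has components $\max\{x_j,0\}$. The **active set** of $x\ge0$ is $\{j\mid x_j=0\}$, and its complement is the support of $x$. Superscripts on vectors and their components are iteration indices; on matrices and Greek letters they are exponents. Projection on a closed convex set $K$, in the inner product under discussion, is written $P_K$.

## 2. Exact form of the iterates of a symmetric splitting.

Our first lemma needs no symmetry of $B$. It shows that asking for the exact limit makes sense.

LEMMA 2.1. *If $M$, $q$, $B$ and $x^0$ are rational, then so is $x^\infty$.*

*Proof.* Each iterate solves a nonsingular rational linear system on its support, and so is rational. Let $J$ be the support of $x^\infty$, and let $N$ be the space of null vectors of $M$ that vanish outside $J$. Choose $k$ with $x^i_J>0$ for all $i\ge k$.

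For $v\in N$ we have $v(Mx^i+q)=v(Mx^\infty+q)=0$, and $vr^{i+1}=0$ for $i\ge k$. Hence $vB(x^{i+1}-x^i)=0$ for $i\ge k$. Thus $x^\infty$ solves the rational system

$$x_j=0\ \ (j\notin J),\qquad (Mx+q)_J=0,\qquad vB(x-x^k)=0\ \ (v\in N).$$

The difference $d$ of two solutions satisfies $dMd=0$, so $d\in N$. Then $dBd=0$ and $d=0$. The solution is therefore unique, and hence rational. ∎

In the next two lemmas $E$ is a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The first lemma is known; for projections see [5, Theorem 4.1.1].

LEMMA 2.2. *Let $\psi$ be a proper polyhedral convex function on $E$, and let $P(a)$ be the minimizer of $\psi(x)+\frac12\|x-a\|^2$. For each $a$ there is a polyhedral convex cone $K$ such that*

$$P(a+d)=P(a)+P_K(d)\quad\text{for all small } d.$$

*If $\psi$ is the indicator function of a polyhedral convex cone $K_0$, then $K=(K_0+\operatorname{span}P(a))\cap(a-P(a))^\perp$.*

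*Proof.* Put $x=P(a)$ and $\phi(y)=\psi'(x;y)-\langle a-x,y\rangle$, where $\psi'(x;y)$ is the directional derivative. The function $\phi$ is nonnegative, polyhedral and positively homogeneous. For small $y$ it equals $\psi(x+y)-\psi(x)-\langle a-x,y\rangle$. Let $K$ be its zero set, which has the stated form for an indicator function.

Hoffman's error bound for linear inequalities [8] gives $\phi\ge c\operatorname{dist}(\cdot,K)$ for some $c>0$. Let $\|d\|\le c$ and $p=P_K(d)$. The vector $d-p$ lies in the polar of $K$, is orthogonal to $p$, and has norm at most $c$. Hence for all $y$

$$\langle d-p,y-p\rangle\le c\operatorname{dist}(y,K)\le\phi(y)-\phi(p).$$

For small $d$ this gives $(a+d)-(x+p)\in\partial\psi(x+p)$, as required. ∎

The next lemma is the main step. It starts from the classical monotonicity of the norm ratios in the power method, and then removes one geometric term at a time.

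LEMMA 2.3. *Let $A$ be self-adjoint on $E$, and let $K_i$ be polyhedral convex cones that depend only on the parity of $i$. Suppose that*

$$y^i=P_{K_i}(Ay^{i-1})\quad\text{for all large } i. \tag{2.1}$$

*Then there are finitely many numbers $\lambda_l>0$, and vectors $v_l^i$ depending only on $l$ and the parity of $i$, such that*

$$y^i=\sum_l\lambda_l^i\,v_l^i\quad\text{for all large } i. \tag{2.2}$$

*If $A$ is positive semidefinite and $K_0=K_1$, the vectors $v_l^i$ can be taken independent of $i$.*

*Proof.* We use induction on $\dim K_0+\dim K_1$, and consider only large $i$. If some $y^i$ vanishes, so do all later ones, and (2.2) holds with an empty sum. This covers the case in which either cone is $\{0\}$. Assume then that $y^i\ne0$.

*The leading term.* The residual $Ay^{i-1}-y^i$ is orthogonal to $y^i$ and lies in the polar of $K_i$. Since $y^i\in K_{i+2}$ and $A$ is self-adjoint,

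$$\|y^{i+1}\|^2=\langle y^{i+1},Ay^i\rangle=\langle Ay^{i+1},y^i\rangle\le\langle y^{i+2},y^i\rangle. \tag{2.3}$$

Hence the ratios $\kappa_i=\|y^{i+1}\|/\|y^i\|$ are nondecreasing. They are bounded by $\|A\|$, so they have a limit $\lambda>0$, and

$$\|y^{i+1}\|\le\lambda\|y^i\|. \tag{2.4}$$

By (2.3) the unit vectors $u^i=y^i/\|y^i\|$ satisfy $\langle u^{i+2},u^i\rangle\ge\kappa_i/\kappa_{i+1}\to1$. Choose a subsequence of even $i$ along which $u^i\to v^0$ and $u^{i+1}\to v^1$. Along it $u^{i+2}\to v^0$ as well. Extend $v^i$ with period two. Passing to the limit in (2.1) gives

$$P_{K_i}(Av^{i-1})=\lambda v^i.$$

Define

$$s^i=Av^{i-1}-\lambda v^i,\qquad T_i=(K_i+\operatorname{span}v^i)\cap(s^i)^\perp.$$

The vector $s^i$ lies in the polar of $K_i$ and is orthogonal to $v^i$. In particular $\pm v^i\in T_i$.

*Removal of the leading term.* Write $y^i=c_iv^i+w^i$ with $w^i\perp v^i$. By Lemma 2.2 and positive homogeneity, there is a $\delta>0$ such that $\|w^i\|\le\delta c_i$ implies

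$$y^{i+1}=\lambda c_iv^{i+1}+P_{T_{i+1}}(Aw^i)\in T_{i+1}. \tag{2.5}$$

Far along the chosen subsequence, the inequality $\|w^i\|\le\delta c_i$ holds at two consecutive indices. At the second of them we therefore have

$$\|w^i\|\le\delta c_i\quad\text{and}\quad y^i\in T_i. \tag{2.6}$$

We claim that (2.6) passes from $i$ to $i+1$. Because $\pm v^{i+1}\in T_{i+1}$, projection on $T_{i+1}$ preserves the component along $v^{i+1}$. Thus

$$\langle P_{T_{i+1}}(Aw^i),v^{i+1}\rangle=\langle w^i,Av^{i+1}\rangle=\langle w^i,\lambda v^i+s^i\rangle=0,$$

where the last equality uses $y^i\in T_i$. Now (2.5) splits into

$$c_{i+1}=\lambda c_i,\qquad w^{i+1}=P_{T_{i+1}}(Aw^i). \tag{2.7}$$

Since $\|y^i\|^2=(c_i)^2+\|w^i\|^2$, relations (2.4) and (2.7) give $\|w^{i+1}\|\le\lambda\|w^i\|$. This proves the claim, and so (2.7) holds for all large $i$.

It follows that $y^i=c\lambda^iv^i+w^i$ for a constant $c$. The vector $w^i$ lies in the subcone $\tilde K_i=T_i\cap(v^i)^\perp$ of $T_i$, so it is also the projection of $Aw^{i-1}$ on $\tilde K_i$. This subcone lies in the span of $K_i$ and is orthogonal to the unit vector $v^i\in K_i$. Hence $\dim\tilde K_i<\dim K_i$, and the induction hypothesis applied to $\{w^i\}$ gives (2.2).

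*The semidefinite case.* Let $K_0=K_1$. Then $\langle v^i,Av^i\rangle\le\lambda\langle v^0,v^1\rangle$ for $i=0,1$, while $\langle v^1,Av^0\rangle=\lambda$. Therefore

$$\langle v^0-v^1,A(v^0-v^1)\rangle\le-\lambda\|v^0-v^1\|^2.$$

If $A$ is positive semidefinite this forces $v^0=v^1$. Then $\tilde K_0=\tilde K_1$, and the induction applies again. ∎

By the **two-block Gauss–Seidel splitting** we mean that $M$ is partitioned into $2\times2$ blocks, with $M_{11}$ and $M_{22}$ positive definite, and that $B$ is the block lower triangle of $M$. This splitting is regular.

THEOREM 2.4. *Let (1.1) be solvable with $M$ spsd. Let $B$ be either a symmetric matrix satisfying (1.2) or the matrix of the two-block Gauss–Seidel splitting. For every $x^0\ge0$ there are finitely many $\lambda_l\in(0,1)$, and vectors $v_l^i$ depending only on $l$ and the parity of $i$, such that*

$$x^i=x^\infty+\sum_l\lambda_l^i\,v_l^i\quad\text{for all large } i. \tag{2.8}$$

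*In particular, $x^i$ and $x^{i+2}$ have the same active set for all large $i$.*

*In the two-block case, and in the symmetric case when $B-M$ is positive semidefinite, the $v_l^i$ can be taken independent of $i$ and the active set is eventually constant.*

*Proof.* Let $B$ be symmetric and use the inner product $xBy$. By (1.3), $x^{i+1}$ is the projection of $Ax^i-B^{-1}q$ on the nonnegative orthant, where $A=I-B^{-1}M$. This operator is self-adjoint, and it is positive semidefinite when $B-M$ is. Since $x^i\to x^\infty$, Lemma 2.2 shows that $y^i=x^i-x^\infty$ satisfies (2.1) with a single cone. Lemma 2.3 now applies.

In the two-block case let $D$ be the block diagonal of $M$. Use the inner product $xDy$ and the self-adjoint operator $A=I-D^{-1}M$. Write $x^i-x^\infty=(d_1^i,d_2^i)$, and put $y^{2i-1}=(d_1^i,0)$ and $y^{2i}=(0,d_2^i)$. Lemma 2.2, applied to each block minimization, shows that $\{y^i\}$ satisfies (2.1) with one cone in each block. Since $x^i-x^\infty=y^{2i-1}+y^{2i}$, Lemma 2.3 gives (2.8) with coefficients independent of $i$.

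In both cases, merge terms with equal bases and discard zero terms. Convergence then forces $\lambda_l<1$. Finally, a finite sum of real geometric sequences with positive bases is either identically zero or eventually of one strict sign. Applying this to each component proves the statements on active sets. ∎

THEOREM 2.5. *There is an algorithm which, given rational $M,q,B,x^0$ satisfying the hypotheses of Theorem 2.4, returns the rational vector $x^\infty$ and an index $k$ such that $x^i$ and $x^{i+2}$ have the same active set for all $i\ge k$.*

*Proof.* For an index set $J$, let $F_J(x)$ be the vector $y$ that vanishes outside $J$ and satisfies $(By+Cx+q)_J=0$. The map $F_J$ is affine and rational.

For $k=0,1,\ldots$ perform the following test. Let $J_1$ and $J_2$ be the supports of $x^{k+1}$ and $x^{k+2}$. Put $F=F_{J_2}\circ F_{J_1}$, $z^0=x^k$ and $z^{t+1}=F(z^t)$. Compute the minimal polynomial of the vector $(z^0,1)$ under the linear map that sends $(z,1)$ to $(F(z),1)$. Reject $k$ unless all its roots are simple, real and positive.

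If they are, then $z^t=\sum_l\nu_l^ta_l$ with computable real algebraic $\nu_l>0$ and $a_l$. The sign of any rational affine function of $z^t$ can then be determined for all $t$ at once. Indeed, either all its coefficients vanish, or the nonzero term with the largest base dominates from a computable index on.

The sequence $z^0,F_{J_1}(z^0),z^1,F_{J_1}(z^1),\ldots$ satisfies the complementarity equation in (1.3) by construction. It therefore equals $x^k,x^{k+1},\ldots$ if and only if it satisfies the inequalities in (1.3). These are $4n$ affine conditions on $z^t$, so they can be checked for all $t$. Accept $k$ if they hold.

By Theorem 2.4 every sufficiently large $k$ is accepted. For an accepted $k$, the limit is the coefficient of the base $1$, and the sign test gives an index from which the active sets have period one or two. ∎

*Remark 2.6.* Period two does occur. Take $B=I$, $q=0$, $x^0=(1,0)$, and let $M$ have unit diagonal and off-diagonal entries $-\frac12$. The iterates are $(1,0),(0,\frac12),(\frac14,0),\ldots$. As this example also shows, the late active sets may be smaller than the active set of the limit.

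*Remark 2.7.* The proof of Theorem 2.4 applies unchanged to every convergent sequence

$$x^{i+1}=\arg\min_x\ (Mx^i+q)x+\tfrac12(x-x^i)B(x-x^i)+\psi(x)$$

with $M$ symmetric, $B$ symmetric positive definite and $\psi$ proper polyhedral convex. For example, iterative soft thresholding for the lasso, with a constant step at most $1/\|M\|$, has an eventually constant sign pattern for all data and all starting points.

## 3. Undecidability for projected SOR.

All matrices $M$ in this section have unit diagonal. Let $L_M$ denote the strictly lower triangular part of $M$. Projected SOR is the regular splitting $B=I/\omega+L_M$ with $0<\omega<2$. One **sweep** performs the replacements

$$x_j\leftarrow\Big((1-\omega)x_j-\omega\Big(q_j+\sum_{l\ne j}M_{jl}x_l\Big)\Big)_+,\qquad j=1,\ldots,n. \tag{3.1}$$

We call $M$ **three-colored** if its indices form three consecutive classes, possibly empty, whose diagonal blocks are identity matrices. For such a matrix and $\omega=1$, (3.1) is the Gauss–Seidel method with exact minimization over three blocks.

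The obstacle to a simulation is the symmetry of $M$: a variable that influences another is influenced by it in return. We shall arrange that the return influence arrives only when its target is held at zero. The holding is done by two gate variables, driven by a decaying oscillation. We begin with the oscillation.

For an spsd matrix $A$ of order $m$ with unit diagonal, let

$$G=I-(I/\omega+L_A)^{-1}A$$

be its unconstrained SOR matrix. Since $G$ fixes each null vector of $A$, it acts on the quotient space $R^m/\ker A$. A vector $b$ in the range of $A$ defines a linear function $y\mapsto by$ on this space.

LEMMA 3.1. *Let $\omega\in(0,2)$ and $\varepsilon>0$. There are a rational spsd matrix $A$ with unit diagonal and a rational vector $b$ in its range with the following properties.*

*(a) On $R^m/\ker A$, the map $G$ has an algebraically simple eigenvalue $-\rho_0$ with $\max\{0,1-\omega\}<\rho_0<1$. All its other eigenvalues have smaller modulus.*

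*(b) The corresponding eigenvector $v$ satisfies $bv\ne0$.*

*(c) If $\omega\ge1$, then $A$ is positive definite and three-colored, $\|A-I\|<\varepsilon$, and $b$ vanishes on the first class.*

*Proof.* For $\omega>1$ take $m=1$, $A=1$ and $b=1$, with the single index in the second class. Then $G=1-\omega$.

For $\omega=1$ take $m=5$, with classes $\{1\}$, $\{2,3\}$, $\{4,5\}$. For a small rational $\delta>0$, let the nonzero entries above the diagonal be

$$A_{12}=A_{14}=A_{15}=A_{24}=A_{34}=-\delta,\qquad A_{35}=6\delta.$$

A sweep does not use the old values of $y_1$ and $y_3$. On $(y_2,y_4,y_5)$ it acts by the matrix

$$\begin{pmatrix}\delta^2&\delta+\delta^2&\delta^2\\ \delta^2+\delta^3&3\delta^2+\delta^3&-5\delta^2+\delta^3\\ \delta^2&-5\delta^2&37\delta^2\end{pmatrix},$$

whose characteristic polynomial is

$$\lambda^3-(41\delta^2+\delta^3)\lambda^2-(\delta^3-123\delta^4-42\delta^5)\lambda+42\delta^5.$$

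Substitute $\lambda=\delta^{3/2}\nu$ and divide by $\delta^{9/2}$. As $\delta\to0$ the result tends to $\nu^3-\nu$. So for small $\delta$ the roots are real and simple, and two of them are $\pm\delta^{3/2}(1+o(1))$.

The product of the three roots is $-42\delta^5$, so the third is $42\delta^2(1+o(1))$. The sum of the three is $41\delta^2+\delta^3$, so the first two have sum $-\delta^2(1+o(1))$. The negative root is therefore strictly dominant. Its eigenvector has a nonzero component among $y_2,y_4,y_5$, and we let $b$ be the corresponding coordinate vector.

For $\omega<1$ we take $A$ to be the Gram matrix of unit vectors $a_1,\ldots,a_m$ spanning the plane. The map $y\mapsto\sum y_ja_j$ identifies the quotient space with the plane, and relaxation of $y_j$ acts there as $s\mapsto s-\omega(a_js)a_j$.

Choose $k\ge3$ with $\cos^k(\pi/k)>1-\omega$, and consider the unit vectors at angles $j\pi/k$, $j=1,\ldots,k$. The product of the successive projections on their orthogonal lines has eigenvalues $0$ and $-\cos^k(\pi/k)$. Replace these vectors by nearby rational unit vectors, and list each of them $N$ times in succession. As $N\to\infty$, the effect of $N$ relaxations along one vector tends to the corresponding projection. Thus (a) holds by continuity. Since $Av\ne0$, some column $b$ of $A$ satisfies (b). ∎

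We now attach two nonnegative gates $g_0,g_1$ to the unconstrained vector $y$, by means of the quadratic form

$$Q_0(g,y)=\tfrac12yAy+\tfrac12\|g\|^2-\mu(g_1-g_0)\,by. \tag{3.2}$$

Relax the gates first, and allow errors $h^i$ in their subproblems, as in [12]. With $d=(I/\omega+L_A)^{-1}b$, sweep $i$ reads

$$\begin{aligned}g_1^i&=\big((1-\omega)g_1^{i-1}+\omega\mu\,by^{i-1}+h_1^i\big)_+\\ g_0^i&=\big((1-\omega)g_0^{i-1}-\omega\mu\,by^{i-1}+h_0^i\big)_+\\ y^i&=Gy^{i-1}+\mu(g_1^i-g_0^i)\,d.\end{aligned} \tag{3.3}$$

In sweep $i$ we call $g_{i\bmod 2}$ the **on gate** and the other the **off gate**.

LEMMA 3.2. *Let $A$ and $b$ be as in Lemma 3.1. For every sufficiently small $\mu>0$ there are $\rho\in(0,1)$, $\eta>0$, a rational $y^0$ and a rational $Y>\|y^0\|_\infty$ with the following property. If $g^0=0$ and $\|h^i\|_\infty\le\eta(\rho/2)^i$ for $1\le i\le k$, then in each of these sweeps*

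*(a) the on gate is at least $\frac12\omega\mu\rho^{i-1}$;*

*(b) the off gate is exactly zero;*

*(c) $\|y^i\|_\infty<Y$.*

*Proof.* Define $Hy=Gy+\omega\mu^2(by)d$. This map also acts on the quotient space. For small $\mu$ it has there a simple, strictly dominant eigenvalue $-\rho$ with $\max\{0,1-\omega\}<\rho<1$, and an eigenvector $v$ with $bv=1$. In particular $\|H^i\|=O(\rho^i)$ on the quotient space. Choose a rational $y^0$ within $\eta$ of a fixed representative of $v$. All constants implied below are independent of $i$ and $\eta$.

Suppose that (a) and (b) hold before sweep $i$. In every sweep $j\le i$, the on gate starts from zero, so its value before projection is

$$\omega\mu(-1)^{j-1}by^{j-1}+h^j_{j\bmod2}. \tag{3.4}$$

For $j<i$ this value is positive, and (3.3) gives $y^j=Hy^{j-1}\pm\mu h^j_{j\bmod2}\,d$. Summing the effects of the errors, we obtain in the quotient space

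$$y^j=(-\rho)^jv+O(\eta\rho^j),\qquad j<i. \tag{3.5}$$

Hence (3.4) equals $\omega\mu\rho^{j-1}(1+O(\eta))$ for all $j\le i$.

The value of the off gate before projection is $-\omega\mu(1+O(\eta))$ if $i=1$. For $i\ge2$ it is

$$\omega\mu\rho^{i-2}\big(1-\omega-\rho+O(\eta)\big).$$

Since $\rho>1-\omega$, one choice of small $\eta$ gives (a) and (b) in sweep $i$, whatever $i$ is.

Finally, by (3.3), the difference $y^i-y^{i-1}$ is a linear function of $Ay^{i-1}$ and $g^i$. Both are $O(\rho^i)$, which gives (c) for a suitable $Y$. ∎

We can now embed an arbitrary recursion

$$z^{t+1}=(Wz^t)_+,\qquad t=0,1,\ldots \tag{3.6}$$

THEOREM 3.3. *Let $\omega\in(0,2)$ and $W\in R^{p\times p}$ be rational, and let $\varepsilon>0$. There are a rational spsd matrix $M$ with unit diagonal, a rational $\bar x\ge0$, and rational $\sigma,\tau>0$ such that the following holds for (1.1) with $q=-M\bar x$.*

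*The variables include four groups $w_0,\ldots,w_3\in R^p$, indexed modulo $4$. Let $z^0\ge0$ be any real vector with $\|z^0\|\le1$. Start projected SOR with $w_0=\sigma z^0$, with $w_1=w_2=w_3=0$, and with the remaining variables at fixed nonnegative rational values. Then after each sweep $i\ge1$,*

$$w_{2i-1}=\sigma\tau^{2i-1}z^{2i-1},\qquad w_{2i}=\sigma\tau^{2i}z^{2i},\qquad w_{2i+1}=w_{2i+2}=0, \tag{3.7}$$

*and the set of remaining variables that vanish depends only on the parity of $i$.*

*If $\omega\ge1$, then $M$ is positive definite and three-colored, $\|M-I\|<\varepsilon$, and $n\le4p+7$.*

*Proof.* Take $A$ and $b$ from Lemma 3.1, with $\varepsilon/2$ in place of $\varepsilon$. Let $M$ be the Hessian of

$$\begin{aligned}Q(g,y,w)=Q_0(g,y)&+\tfrac12\|w\|^2-\theta\sum_{l=0}^3w_{l+1}Ww_l\\&+\mu g_0\,e(w_1+w_2)+\mu g_1\,e(w_3+w_0).\end{aligned} \tag{3.8}$$

Since $b$ is in the range of $A$, $(by)^2$ is at most a constant times $yAy$. Hence for all small $\mu,\theta>0$,

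$$Q\ge\tfrac14\big(yAy+\|g\|^2+\|w\|^2\big). \tag{3.9}$$

Choose a rational $\mu$ small enough for this and for Lemma 3.2. Then choose a small rational $\theta$ such that $\tau:=\omega\theta$ satisfies $\tau\|W\|\le\rho/2$. If $\omega\ge1$, we also take $\mu$ and $\theta$ small enough that $\|M-I\|<\varepsilon$. Last, choose a rational $\sigma>0$ with

$$4\sigma\le\omega^2\mu^2,\qquad 4\omega\mu\sqrt p\,\sigma\le\eta\rho. \tag{3.10}$$

Order the variables with the gates first, the components of $y$ in their own order, and $w_1,w_3$ before $w_0,w_2$. No term couples $y$ with $w$, so the way these two are interleaved does not matter. If $\omega\ge1$, add the gates to the first class of $A$, the groups $w_1,w_3$ to the second, and $w_0,w_2$ to the third. Then $M$ is three-colored.

The LCP variables are $x=(g,\,y+Ye,\,w)$, and $\bar x=(0,Ye,0)$. Thus $f(x)-f(\bar x)=Q(g,y,w)$, and $\bar x$ solves (1.1). Start from $g=0$ and the vector $y^0$ of Lemma 3.2. The projection in (3.1) does not act on the variables $y+Ye$ as long as Lemma 3.2(c) holds.

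We prove (3.7) by induction, together with the error bounds required by Lemma 3.2. At the start of sweep $i$ we have

$$w_{2i-2}=\sigma\tau^{2i-2}z^{2i-2},\qquad w_{2i-1}=w_{2i}=0.$$

Because $\|z^t\|\le\|W\|^t$, each of the four groups has norm at most

$$\beta_i:=\sigma(\rho/2)^{i-1}.$$

The gates obey (3.3) with $h_0^i=-\omega\mu\,e(w_1+w_2)$ and $h_1^i=-\omega\mu\,e(w_3+w_0)$. By (3.10),

$$\|h^i\|_\infty\le2\omega\mu\sqrt p\,\beta_i\le\eta(\rho/2)^i.$$

So Lemma 3.2 applies in sweep $i$.

Let $g_*$ denote the gate coupled to $w_l$ in (3.8). The update of that group is

$$w_l\leftarrow\big((1-\omega)w_l+\tau Ww_{l-1}+\tau W'w_{l+1}-\omega\mu g_*e\big)_+. \tag{3.11}$$

The on gate is coupled to $w_{2i+1}$ and $w_{2i+2}$. As long as all groups have norm at most $\beta_i$, each component inside the parentheses for these two groups is at most

$$2\beta_i-\tfrac12\omega^2\mu^2\rho^{i-1}\le0.$$

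The other two groups are coupled to the off gate, which is exactly zero.

The odd groups are relaxed first. The group $w_{2i+1}$ becomes zero. Since $w_{2i-1}=w_{2i}=0$ beforehand, $w_{2i-1}$ becomes $(\tau Ww_{2i-2})_+$, which has norm at most $\beta_i$.

The even groups come next. The group $w_{2i+2}$ becomes zero. Since now $w_{2i}=w_{2i+1}=0$, the group $w_{2i}$ becomes $(\tau Ww_{2i-1})_+$.

This proves (3.7). The statement on the remaining variables follows from Lemma 3.2. ∎

The next lemma is a homogeneous form of the construction of Siegelmann and Sontag [13]. Fix a deterministic machine with two binary stacks whose halting problem is undecidable. By inserting idle loops of growing length, we may assume that every nonhalting run visits a certain marked state infinitely often, with unbounded gaps between visits.

LEMMA 3.4. *There are a rational $p\times p$ matrix $W$ and a computable map from inputs of the machine to rational vectors $z^0\ge0$, with $\|z^0\|\le1$ and $z_p^0=0$, such that (3.6) has the following properties.*

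*(a) If the machine halts, then $z_p^t>0$ for all large $t$, and the supports of the $z^t$ are eventually periodic.*

*(b) Otherwise $z_p^t=0$ for all $t$, and the supports are not eventually periodic.*

*Proof.* Encode a stack $b_1b_2\ldots b_k$, with $b_1$ on top, by

$$\zeta=\sum_j(2b_j+1)4^{-j}\in[0,1).$$

Pushing a bit $b$ replaces $\zeta$ by $(\zeta+2b+1)/4$. Popping a top bit $b$ replaces it by $4\zeta-2b-1$. We use three layers of coordinates, each carrying a copy of the constant $1$.

The first layer holds the two stack codes and an indicator for each state.

The second layer holds copies of these and, for each stack, the numbers $R_j=(4\zeta-j)_+$, $j=0,\ldots,3$. The difference $R_0-R_1$ indicates a nonempty stack, and $R_2-R_3$ indicates top bit $1$. A rule of the machine has three conditions, one on the state and one on each stack. The number $\nu$ of its conditions that fail is thus a linear function of the second layer.

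The third layer holds, for each rule, the number $(1-\nu)_+$ and, for each stack, the number $(\tilde\zeta-4\nu)_+$. Here $\tilde\zeta<4$ is the affine update of the stack code that the rule prescribes. These numbers vanish unless the rule applies, so sums of them give the next first layer. In the halting state the rules leave the configuration unchanged.

Let $W$ map each layer to the next cyclically, and start with only the first layer nonzero. Add a last coordinate $z_p$ that accumulates the indicator of the halting state. Since (3.6) is positively homogeneous, we may scale $z^0$ into the unit ball. Statements (a) and (b) follow, the aperiodicity in (b) coming from the marked state. ∎

We come to the two principal results of this section.

THEOREM 3.5. *Let $\omega\in(0,2)$ be rational and let $\varepsilon>0$. For each of the following two statements there are a fixed solvable rational problem (1.1), with $M$ spsd, and an index $j$ for which the statement holds for projected SOR.*

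*(a) For every set $S$ of positive integers there is a real $x^0\ge0$ such that $\{t\ge1\mid x_j^{2t}>0\}=S$.*

*(b) Given a rational $x^0\ge0$, each of these questions is undecidable: whether $x_j^i=0$ for all $i$; whether $x_j^i=0$ for all large $i$; and whether the active sets are eventually periodic.*

*If $\omega\ge1$, then in both cases $M$ can be taken positive definite and three-colored with $\|M-I\|<\varepsilon$, and in (a) with $n\le19$.*

*Proof.* In both parts we apply Theorem 3.3, and $x_j$ is the last component of $w_0$. Part (b) follows from Lemma 3.4, because (3.7) displays the support of every $z^t$.

For (a) take

$$W=\begin{pmatrix}1&0&0\\0&3&-6\\-\frac12&3&-6\end{pmatrix},\qquad z=\tfrac12\big(1,\ \zeta,\ (\zeta-\tfrac12)_+\big),\quad 0\le\zeta\le1.$$

On such vectors (3.6) acts as $\zeta\mapsto3\min\{\zeta,1-\zeta\}$. This map sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By nested compact intervals, every sequence of choices between these two intervals is followed by some orbit. Choose an orbit that lies in the second interval at time $4t$ exactly when $t\in S$. ∎

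THEOREM 3.6. *For every rational $\omega\in(0,2)$ there are a fixed rational problem (1.1), with $M$ spsd and with a solution $\bar x$, and an index $j$, such that projected SOR has the following properties.*

*(a) There are constants $c$ and $\vartheta<1$ with $\|x^i-x^\infty\|\le c\,\vartheta^i\|x^0-\bar x\|$ for all $x^0\ge0$ and all $i$.*

*(b) Given a rational $x^0\ge0$, it is undecidable whether $x_j^\infty=0$.*

*(c) For rational $x^0$ the limit is rational, but no computable function of $x^0$ bounds its denominators.*

*If $\omega\ge1$, then $M$ is three-colored and the solution set is a half-line.*

*Proof.* Apply Theorem 3.3 to the matrix of Lemma 3.4, and let $s$ denote the last component of $w_0$. Add two nonnegative variables $u_1,u_2$, which start at zero and are relaxed in this order before $s$. If $\omega\ge1$, put them in the first and second class respectively. Replace $Q$ by

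$$\tilde Q=Q+\tfrac12(u_1-u_2)^2+\tfrac12s(u_1-u_2).$$

Let $M$ now be the Hessian of $\tilde Q$. Extend $\bar x$ by zeros and put $q=-M\bar x$. From (3.9) and the identity

$$\tfrac14s^2+\tfrac12(u_1-u_2)^2+\tfrac12s(u_1-u_2)=\tfrac14(u_1-u_2)^2+\tfrac14(s+u_1-u_2)^2$$

we see that $\tilde Q\ge0$, with equality exactly when $Ay=0$, $g=0$, $w=0$ and $u_1=u_2$. So $M$ is spsd, and the solution set is

$$X^*=\{x\ge0\mid M(x-\bar x)=0\}.$$

It is a half-line when $A$ is positive definite. Let $x_j$ be the variable $u_1$.

(a) Put $\Delta_i=f(x^i)-f(\bar x)$ and $d=x^{i+1}-x^i$. By (1.3), $r^{i+1}d\le0$, which gives

$$\Delta_i-\Delta_{i+1}\ge\tfrac12d(B-C)d=(1/\omega-1/2)\|d\|^2. \tag{3.12}$$

The gradient of $f$ at $x^{i+1}$ is $r^{i+1}+Cd$, and $r^{i+1}(x^{i+1}-x)\le0$ for all $x\ge0$. Convexity therefore yields

$$\Delta_{i+1}\le\|Cd\|\operatorname{dist}(x^{i+1},X^*).$$

By Hoffman's bound [8], this distance is at most a constant times $\|M(x^{i+1}-\bar x)\|$, and hence at most a constant times $\sqrt{\Delta_{i+1}}$. With (3.12) we get $\Delta_{i+1}\le c_1(\Delta_i-\Delta_{i+1})$, where $c_1$ is independent of $x^0$. So $\Delta_i$ decreases geometrically. Summing the bounds on $\|d\|$ from (3.12), and using $\Delta_0\le\frac12\|M\|\|x^0-\bar x\|^2$, proves (a).

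(b) As long as $s=0$, the new variables stay at zero and do not affect the others. If the machine does not halt, this lasts forever and $u_1^\infty=0$.

If the machine halts, let $k$ be the first sweep in which $s$ becomes positive. At the end of that sweep $u_1=u_2=0$. In sweep $k+1$ the variable $u_1$ stays at zero, and its component of $r^{k+1}$ is $\frac12s^k>0$.

Let $v$ have ones in the positions of $u_1,u_2$ and zeros elsewhere. Then $Mv=0$ and $vq=0$, so

$$vB(x^{i+1}-x^i)=vr^{i+1}\ge0\quad\text{for all } i,$$

with strict inequality for $i=k$. Now $vBx=(1/\omega-1)u_1+u_2/\omega$. This is zero at $x^0$, and equals $(2/\omega-1)u_1^\infty$ at the limit. Hence $u_1^\infty>0$.

Thus $x_j^\infty>0$ if and only if the machine halts.

(c) The limit is rational by Lemma 2.1. A computable bound $N$ on its denominators would imply that either $x_j^\infty=0$ or $x_j^\infty\ge1/N$. By (a), a computable number of sweeps would tell these cases apart, contradicting (b). ∎

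*Remark 3.7.* The solutions in Theorems 3.5 and 3.6 are degenerate. This is unavoidable, since near a strictly complementary limit (1.3) fixes the active set. The theorems concern the exact iterates. By Theorem 3.6(a), the limit in that theorem is easy to approximate.

## 4. Conclusions.

Symmetry of $B$ is not needed for convergence of a regular splitting, but it has a strong effect on the form of the convergence. For a symmetric splitting, such as the regularized block Jacobi method of [12] with exact subproblem solution, the iterates eventually have the closed form (2.8). For rational data their limit and active sets are computable, however degenerate the problem.

For projected SOR no such description exists. For rational $\omega\in[1,2)$, Theorem 3.5 shows that eventual periodicity of the active sets fails, and is undecidable, even when the condition number of $M$ is arbitrarily close to one and all entries of $B-B'$ are arbitrarily small. With $\omega=1$, Theorems 2.5 and 3.6 place the boundary of exact computability for block Gauss–Seidel between two blocks and three.

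We have given no explicit bound on the running time of the algorithm of Theorem 2.5. We also leave open whether the matrices of Theorem 3.5 can be taken close to the identity when $\omega<1$.
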